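# The Optimal Query Rate for Low-Dimensional Linear Models: A Phase Transition at Condition Number $n^{1/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Accelerated incremental gradient methods are often compared by how much they reduce the error per pass over $n$ samples. We determine the best possible reduction for regularized linear models with known features and black-box smooth convex losses. Let $d$ be the dimension, $\kappa$ the condition number and $\epsilon$ the target accuracy, and suppose that $d\ln(1/\epsilon)=n^{o(1)}$ and $\ln(n\kappa)=o(\ln(1/\epsilon))$. Then the randomized query complexity is
$$(1+o(1))\,\frac{n\ln(1/\epsilon)}{\ln\big(n/\min\{\kappa,n^{1/3}\}\big)}.$$
The optimal factor per pass is therefore $n^{o(1)}\min\{\kappa/n,\,n^{-2/3}\}$. The lower bound holds in dimension one, for all randomized algorithms, even with function values and proximal queries. The upper bound uses derivatives only. Both bounds count queries, not arithmetic operations.

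## 1 Introduction

Variance reduced methods such as SVRG [Johnson and Zhang, 2013] and SAGA [Defazio *et al.*, 2014] converge linearly on strongly convex finite sums. Their main application is the regularized linear model

$$\min_{x\in\mathbb R^d}\;F(x):=\frac1n\sum_{i=1}^n\ell_i(a_i^Tx)+h(x),\tag{1}$$

with smooth convex losses $\ell_i$ and a strongly convex regularizer $h$. Katyusha [Allen-Zhu, 2018], point-SAGA [Defazio, 2016] and SSNM [Zhou *et al.*, 2019] need $\mathcal O((n+\sqrt{n\kappa})\log(1/\epsilon))$ oracle calls. Liu, Shang and Jiao [2019] ask whether gradient information alone can improve the rates of these methods. For their method AIGD they state the rate $1-3/(4n)$ when $n\ge3\kappa/4$, which is a constant factor per pass. They emphasize linear models, and their largest test problem has $n=581{,}012$ and $d=54$.

Constant factors are not the limit. For $n\gg\kappa$, Hannah *et al.* [2018] tuned SVRG to contract by $\mathcal O(\sqrt{\kappa/n})$ per epoch; see also [Song *et al.*, 2020]. Refining [Arjevani and Shamir, 2016], they also proved that oblivious linear iterations cannot beat a factor of order $(\kappa/n)^2$ per pass. Han *et al.* [2021] give related bounds for linear-span methods with prescribed sampling. These results leave the exponent undetermined.

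The bound $\Omega(n+\sqrt{n\kappa}\log(1/\epsilon))$ of Woodworth and Srebro [2016] covers arbitrary randomized algorithms, but it needs high dimension. In the other direction, Dong *et al.* [2022] minimize sums of functions of few variables with a number of queries that is nearly linear in $n$, times $\log(1/\epsilon)$, with no polynomial dependence on $\kappa$. None of these results identifies the optimal rate for (1) when $n\gg d$.

**Contributions:** We study the following question. *By what factor can one pass of queries reduce the error of a low-dimensional linear model?*

- We give an algorithm that gains a factor $n^{-2/3+o(1)}$ per pass whenever $d\ln(\kappa/\epsilon)=n^{o(1)}$. The condition number costs only $\mathcal O(1+\ln\kappa/\ln n)$ additional passes (Theorem 1).
- We prove that no randomized algorithm beats $\min\{\kappa/n,n^{-2/3}\}$ per pass by more than a polylogarithmic factor, even for $d=1$ (Theorem 2).
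- Together with a retuning of Prox-SVRG for $\kappa\le n^{1/3}$, these bounds give the complexity with its leading constant, in the regime stated in the abstract (Theorem 3).

| Result | Factor in the objective gap | Scope |
|---|---|---|
| AIGD, as stated | about $e^{-3/4}$ per $n$ iterations | $n\ge3\kappa/4$ |
| Hannah *et al.*, upper | $\mathcal O(\sqrt{\kappa/n})$ per epoch | $n\gg\kappa$ |
| Hannah *et al.*, lower | order $(\kappa/n)^2$ per pass | oblivious linear iterations |
| Theorem 3, upper and lower | $n^{o(1)}\min\{\kappa/n,n^{-2/3}\}$ per pass | all randomized algorithms for (1) |

Table 1: Comparison of rates. The last row assumes $d\ln(1/\epsilon)=n^{o(1)}$ and $\ln(n\kappa)=o(\ln(1/\epsilon))$.

## 2 Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean norm, $f$ for the average in (1), and $x^\star$ for the minimizer. We scale the problem so that the strong convexity constant is one.

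**Assumption 1.** *Each $\ell_i:\mathbb R\to\mathbb R$ is convex with a $\kappa$-Lipschitz derivative, where $\kappa\ge1$, and $\|a_i\|\le1$.*

**Assumption 2.** *The function $h$ is closed and $1$-strongly convex, and $F(0)-F(x^\star)\le1/2$. In particular, $\|x^\star\|\le1$.*

An algorithm knows $\kappa$, $h$ and the features $a_i$. A *query* $(i,t)$ returns $\ell_i'(t)$, which amounts to one component gradient. A *pass* is $n$ queries.

For $0<\epsilon\le1/6$, let $\mathcal K(n,d,\kappa,\epsilon)$ be the least $K$ such that some randomized algorithm with at most $K$ queries returns, on every instance, a point $\hat x$ with $F(\hat x)-F(x^\star)\le\epsilon$ with probability at least $2/3$.

Our lower bound also allows *strong queries*. A strong query $(i,t,\gamma)$, with $\gamma\ge0$, returns $y=\mathrm{prox}_{\gamma\ell_i}(t)$, $\ell_i(y)$ and $\ell_i'(y)$. We say that it is made *at* $y$. An ordinary query is contained in the case $\gamma=0$.

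We abbreviate $t_i(x)=a_i^Tx$ and $s_i(x)=\ell_i'(t_i(x))$.

## 3 Alternating Bracket Refresh

### 3.1 A Table with Two Entries per Component

The exponent has a simple explanation when $d=1$. Suppose that the last two passes were made on opposite sides of $x^\star$, with $|F'|\approx\sigma$ at the older point and $|F'|\approx\rho\sigma$ at the fresher one. By monotonicity, the two stored derivatives of each component bound its unknown increment. Measured from the fresher point, these increments have average at most about $\rho\sigma$. A sample of slightly fewer than $n$ components therefore estimates $F'$ to within about $\sigma\sqrt{\rho/n}$.

To repeat the pattern, the next pass must be placed on the older side, where $|F'|\approx\rho^2\sigma$. This is possible when $\sqrt{\rho/n}\lesssim\rho^2$, that is, when $\rho\gtrsim n^{-1/3}$. The objective gap scales as the square. In higher dimension, each component follows this pattern on its own schedule.

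Let $C_0$ be a sufficiently large absolute constant, and set
$$M=C_0d\ln\frac{n\kappa}{\epsilon},\quad \rho=\frac{M^{14}}{n^{1/3}},\quad \nu=\frac{\rho^2}{M^{11}}=M^{10}\sqrt{\frac\rho n},\quad \theta=\frac1{6d},\quad \sigma_0=\theta\sqrt\epsilon .$$
We assume $n\ge M^{45}$, so that $\rho\le1/M$.

The algorithm keeps a compact convex set $\Omega$ and a set $A$ of *active* components. Each $i\in A$ has a scale $\sigma_i>0$ and a *bracket*, a closed interval at whose ends $\ell_i'$ is known. One end is marked *fresh*, and $\alpha_i$ is the derivative there. Let $\bar s_i(z)$ be $\ell_i'$ evaluated at the point of the bracket nearest to $t_i(z)$. We say that $z$ *escapes* $i$ if $t_i(z)$ lies outside the bracket.

The scales define the norm
$$\|z\|_\sigma=\frac1n\sum_{i\in A}\sigma_i|t_i(z)|+\sigma_0\|z\|,$$
with dual norm $\|\cdot\|_*$. Choose $b_1,\dots,b_d$ in its unit ball to maximize $|\det(b_1,\dots,b_d)|$, and let $e_1,\dots,e_d$ be the dual basis. Maximality and Cramer's rule give $\|e_l\|_*\le1$. Expanding in the two bases gives
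$$\|z\|_\sigma\le\sum_l|\langle e_l,z\rangle|,\qquad \|g\|_*\le\sum_l|\langle g,b_l\rangle|.\tag2$$

Let $A_0=\{i\in A:\sigma_i\|a_i\|_*\le M^4\}$. By (2), $\sum_{i\in A}\sigma_i\|a_i\|_*\le dn$, so $|A\setminus A_0|\le n/M^3$. Put $Y_i(z)=\bar s_i(z)-\alpha_i$ for $i\in A_0$, and $Y_i=0$ otherwise. With $m=\lceil n/M^3\rceil$ independent uniform indices $i_1,\dots,i_m$, our gradient estimator is
$$\widetilde\nabla(z)=\frac1n\sum_{i=1}^n\big(s_i(z)-Y_i(z)\big)a_i+\frac1m\sum_{j=1}^mY_{i_j}(z)a_{i_j}.\tag3$$

If $i\in A_0$ and $z$ does not escape $i$, then $s_i(z)-Y_i(z)=\alpha_i$ needs no query. Both $Y_i$ and $s_i-Y_i$ are nondecreasing $\kappa$-Lipschitz functions of $t_i$. Hence $\widetilde\nabla$ is the gradient of a convex $2\kappa$-smooth function.

---

**Algorithm 1** Alternating Bracket Refresh

**Initialize:** $\Omega$ is the unit ball and $A=\{1,\dots,n\}$. Every bracket is $[-1,1]$, with the left end fresh, and $\sigma_i=2\kappa/\rho$. Query all bracket ends.

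**for** rounds $k=1,2,\dots$ **do**

1. Draw a new sample for (3).
2. For each of the $2d$ vectors $g=\pm2d\nu e_l$, compute an *anchor* $x_g\in\Omega$ by Lemma 2.
3. Choose anchors $x,y$ maximizing $\Delta=\|x-y\|_\sigma$. If $\Delta\le\epsilon$, **output** $x$.
4. Set $R=\{i\in A:\sigma_i|t_i(x-y)|\ge\theta\Delta\}$.
5. Repeat $m'=\lceil4M^{11}/\rho^2\rceil$ times: draw $i\in\{1,\dots,n\}$ and $u\in[0,M^5]$ uniformly. If $i\in R$, intersect $\Omega$ with a closed slab, found by bisection, that contains $S_{i,u}$ and is contained in $S_{i,u+1/n}$. Here $S_{i,u}=\{z:|\bar s_i(z)-\bar s_i(x)|\le u\sigma_i\}$.
6. For $i\in R$, let $\varphi_i=t_i$ if the left end is fresh and $\varphi_i=-t_i$ otherwise. Choose $\mathcal C\subseteq\Omega$ by Lemma 4, with $\delta=M^{-4}$.
7. For $i\in R$, let $c_i\in\mathcal C$ maximize $\varphi_i$. Query the point of the bracket nearest to $t_i(c_i)$. This point replaces the older end and becomes the fresh end. Multiply $\sigma_i$ by $\rho$.
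8. Remove from $A$ each $i$ whose two end derivatives differ by more than $M^5\sigma_i$.

**end for**

---

The algorithm stops with an arbitrary output if a step is impossible or if it would exceed the query budget of Theorem 1.

**Remark 1.** *Steps 2 and 6 involve expensive computations that need no queries. We make no claim about running time, and we have not optimized the powers of $M$.*

### 3.2 Comparison with Earlier Techniques

- SAGA and AIGD store one derivative per component. Algorithm 1 stores two, and uses their difference as a certificate in place of the Lipschitz constant.
- Sampling to bracket a solution and then scanning the data is the idea of Floyd and Rivest [1975] for selection, of Clarkson [1995] for linear programming, and of Portnoy and Koenker [1997] for quantile regression. Step 5 is a sampling step of Clarkson's kind. Here each loss has unknown structure at every scale, and we move only one end of a bracket at a time.
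- Step 6 uses stable committees from voting theory [Cheng *et al.*, 2020; Jiang *et al.*, 2020]. They let a few common points supply nearly valid bracket ends in all the directions $a_i$ at once.

## 4 Convergence Analysis

We will show that, with high probability, the following invariants hold at the start of each round $k\le M$.

- **(I1)** We have $x^\star\in\Omega$, and at most $2(k-1)n/M^4$ components are inactive. The end derivatives of each $i\in A$ differ by at most $M^5\sigma_i$.
- **(I2)** Each $z\in\Omega$ escapes at most $kn/M^4$ active components.
- **(I3)** Each $z\in\Omega$ satisfies $\frac1n\sum_{i\in A}|\bar s_i(z)-\alpha_i|/\sigma_i\le k\rho$.

They hold for $k=1$. In Lemmas 1–3 we condition on a history for which they hold. Fix a $\sigma_0/(\kappa n)$-net of $\Omega$ contained in $\Omega$, with at most $(3\kappa n/\sigma_0)^d\le e^M$ points.

**Lemma 1** (Estimation Error)**.** *With probability at least $1-e^{-M}$, every $z\in\Omega$ satisfies $\|\widetilde\nabla(z)-\nabla f(z)\|_*\le\nu/2$.*

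*Proof.* Fix a net point $z$ and an index $l$. For uniform $i$, the variable $X=Y_i(z)\langle a_i,b_l\rangle$ satisfies $|X|\le M^9$ by (I1), and $\mathbb E|X|\le M^4k\rho$ by (I3). Hence $\mathbb EX^2\le M^{14}\rho$. By Bernstein's inequality, except with probability $2e^{-3M}$, the sample mean of $X$ is within
$$\sqrt{6M^{15}\rho/m}+4M^{10}/m\le7\nu/M$$
of its expectation. Take a union bound over $z$ and $l$. By (2), the error at every net point is at most $7d\nu/M\le\nu/4$.

Moving to a net point changes each $Y_i$ by at most $\sigma_0/n$, and $\|a_i\|_*\le1/\sigma_0$. The error therefore changes by at most $2/n\le\nu/4$. □

Let $F_\Omega$ and $h_\Omega$ be $F$ and $h$ set to $+\infty$ outside $\Omega$. The next lemma applies cutting planes to a fixed-point problem, as in [Sikorski *et al.*, 1993].

**Lemma 2.** *On the event of Lemma 1, for each $g$, at most $M$ evaluations of $\widetilde\nabla$ in $\Omega$ produce a point $x_g$ that has a subgradient $p_g\in\partial F_\Omega(x_g)$ with $\|p_g-g\|_*\le\nu$.*

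*Proof.* The map
$$\mathcal T(z)=\mathrm{prox}_{h_\Omega/(2\kappa)}\Big(z-\frac{\widetilde\nabla(z)-g}{2\kappa}\Big)$$
is nonexpansive, takes values in $\Omega$, and has a fixed point $w$. Work in the affine hull of $\Omega$, starting from the body $\Omega$. At the centroid $z$ of the current body, compute $r=z-\mathcal T(z)$. Stop if $r=0$. Otherwise keep the points $u$ with $\langle r,z-u\rangle\ge0$. A cut through the centroid keeps at most a fraction $1-1/e$ of the volume [Grünbaum, 1960].

Set $\vartheta=\nu\sigma_0/(32\kappa)$. Within $3d\ln(1/\vartheta)+1\le M$ steps, either $r=0$ or some point $u\in w+\vartheta(\Omega-w)$ is cut off. In the latter case, nonexpansiveness gives
$$\|r\|^2\le2\langle r,z-w\rangle<2\langle r,u-w\rangle\le4\vartheta\|r\|.$$

Take the centroid $z$ with the smallest $\|r\|$, and put $x_g=\mathcal T(z)$. The optimality condition for the proximal step shows that
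$$p_g:=g+\big[2\kappa r+\widetilde\nabla(x_g)-\widetilde\nabla(z)\big]+\big[\nabla f(x_g)-\widetilde\nabla(x_g)\big]\in\partial F_\Omega(x_g).$$
The first bracket has Euclidean norm at most $16\kappa\vartheta$, hence dual norm at most $\nu/2$. Lemma 1 bounds the second. □

For the anchors $x,y$ of Step 3 and the set $R$ of Step 4, define
$$D(z)=\frac1n\sum_{i\in R}\frac{|\bar s_i(z)-\bar s_i(x)|}{\sigma_i}.$$

**Lemma 3** (Localization)**.** *On the event of Lemma 1, we have $F(x)-F(x^\star)\le\Delta$ and $\|x-y\|^2\le\Delta$. If $\Delta>\epsilon$, then also $\sigma_i\ge\sigma_0$ for all $i\in R$, and $D(x^\star)\le144d^3\nu$.*

*Proof.* If $p\in\partial F_\Omega(z)$ and $p'\in\partial F_\Omega(z')$, then strong convexity of $h_\Omega$ gives
$$\frac1n\sum_{i=1}^n\big(s_i(z)-s_i(z')\big)t_i(z-z')+\|z-z'\|^2\le\langle p-p',z-z'\rangle.\tag4$$
Every term on the left is nonnegative. Also $0\in\partial F_\Omega(x^\star)$ and $\|p_g\|_*\le(2d+1)\nu$.

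Let $w$ be any anchor. By (2), one of the vectors $g$ of Step 2 has $\langle g,x^\star-w\rangle\ge2\nu\|x^\star-w\|_\sigma$. Since $\langle p_g,x_g-x^\star\rangle\ge0$,
$$\nu\|x^\star-w\|_\sigma\le\langle p_g,x^\star-w\rangle\le\langle p_g,x_g-w\rangle\le(2d+1)\nu\Delta .$$
Thus $\|x^\star-w\|_\sigma\le(2d+1)\Delta$. Convexity gives $F(x)-F(x^\star)\le(2d+1)^2\nu\Delta\le\Delta$, and (4) gives $\|x-y\|^2\le2(2d+1)\nu\Delta\le\Delta$. If $\Delta>\epsilon$ and $i\in R$, it follows that $\sigma_i\ge\theta\Delta/\|x-y\|\ge\theta\sqrt\Delta\ge\sigma_0$.

Now add (4) over the three pairs among $x,y,x^\star$. The right sides total at most $24d^2\nu\Delta$. For each $i$, the pair with the extreme values of $t_i$ also has the extreme values of $s_i$. Therefore
$$\frac1n\sum_{i=1}^n|s_i(x^\star)-s_i(x)|\,|t_i(x-y)|\le24d^2\nu\Delta .$$
On $R$ we have $|t_i(x-y)|\ge\theta\Delta/\sigma_i$, and replacing $s_i$ by $\bar s_i$ cannot increase a difference. This proves the last claim. □

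**Lemma 4** (Stable Committee)**.** *Let $\varphi_i$ be at most $n$ continuous functions on a nonempty compact set $\Omega\subseteq\mathbb R^d$, and let $\delta>0$. There is a nonempty $\mathcal C\subseteq\Omega$ with $|\mathcal C|\le\lceil2/\delta\rceil\lceil\log_2(2n)\rceil$ such that each $z\in\Omega$ satisfies $\varphi_i(z)>\max_{\mathcal C}\varphi_i$ for at most $\delta n$ indices $i$.*

*Proof.* This is a weak form of the result of Jiang *et al.* [2020], and it starts with the minimax argument of Cheng *et al.* [2020]. Suppose first that $\Omega$ is finite, and let $N=\lceil2/\delta\rceil$. One player picks $N$ points and the other picks $z$. The payoff is the number of indices $i$ for which $\varphi_i(z)$ exceeds the values at all $N$ points.

Against any distribution of $z$, drawing $N$ independent copies of $z$ gives expected payoff at most $n/(N+1)$, by symmetry. By the minimax theorem, one distribution on $N$-tuples achieves this against every $z$. Let $\xi_i$ be a median of the maximum of $\varphi_i$ over such a random tuple. Then each $z$ has $\varphi_i(z)>\xi_i$ for at most $2n/(N+1)$ indices. The union of $\lceil\log_2(2n)\rceil$ independent tuples reaches every $\xi_i$ with probability at least $1/2$. Take such a union as $\mathcal C$.

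For compact $\Omega$, apply this to increasing finite subsets with dense union, and take a convergent subsequence of the committees. Strict inequalities persist under small perturbations, so the limit has the required property. □

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $n\ge M^{45}$, where $M=C_0d\ln(n\kappa/\epsilon)$. With probability at least $2/3$, Algorithm 1 returns an $\epsilon$-suboptimal point after at most*
$$\frac32\cdot\frac{n\ln(\kappa^2/\epsilon)}{\ln(n/M^{42})}+12n\quad\text{queries.}$$

**Remark 2.** *If $d=n^{o(1)}$ and both $\kappa$ and $1/\epsilon$ are polynomial in $n$, then a constant number of passes suffices. The $\sqrt{n\kappa}$ lower bounds do not apply, because they require either high dimension or a restricted class of algorithms.*

**Proof of Theorem 1.** We first show that a round that does not stop preserves the invariants. Unprimed symbols refer to the start of the round, and primed symbols to its end.

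*Shrinking $\Omega$.* By (I1), one draw in Step 5 has $i\in R$ and $z\notin S_{i,u}$ with probability exactly $D(z)/M^5$. By Lemma 3, the point $x^\star$ is therefore removed with probability at most
$$m'\cdot144d^3\nu/M^5\le720d^3/M^5\le M^{-2}.$$

Suppose that $z\in\Omega'$, and let $z_0$ be its net point. Since $\sigma_i\ge\sigma_0$ on $R$, we have $|D(z)-D(z_0)|\le1/n$, and $z_0\in S_{i,u+2/n}$ for every draw with $i\in R$. A fixed $z_0$ fails this condition in one draw with probability at least $(D(z_0)-2/n)/M^5$. If $D(z_0)>2/n+\rho^2/(2M^5)$, it survives all draws with probability at most $e^{-2M}$. Thus, except with probability $e^{-M}$,
$$D(z)\le\frac3n+\frac{\rho^2}{2M^5}\le\frac{\rho^2}{M^5}\qquad\text{for all }z\in\Omega'.\tag5$$

*Refreshing the brackets.* We have $|\mathcal C|+1\le M^5$, and $\alpha_i'=\bar s_i(c_i)$ for $i\in R$. The new bracket lies inside the old one, so
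$$|\bar s_i'(z)-\alpha_i'|\le|\bar s_i(z)-\bar s_i(x)|+|\bar s_i(x)-\bar s_i(c_i)|.$$
For $z\in\Omega'$, inequality (5) then gives
$$\frac1n\sum_{i\in R}\frac{|\bar s_i'(z)-\alpha_i'|}{\rho\sigma_i}\le\frac1\rho\Big(D(z)+\sum_{c\in\mathcal C}D(c)\Big)\le\rho .$$
The terms outside $R$ are unchanged, so (I3) is preserved.

If $z\in\Omega'$ escapes the new bracket of $i$ but not the old one, then $\varphi_i(z)>\max_{\mathcal C}\varphi_i$. Hence Lemma 4 preserves (I2).

By (5), and by (I3) at $x$,
$$\frac1n\sum_{i\in R}\frac{|\alpha_i'-\alpha_i|}{\rho\sigma_i}\le\frac1\rho\Big(\sum_{c\in\mathcal C}D(c)+k\rho\Big)\le k+1 .$$
Step 8 therefore removes at most $(k+1)n/M^5\le2n/M^4$ components. This preserves (I1).

*Number of rounds.* The norm never increases. For $z=x-y$, the definition of $R$ and Lemma 3 give
$$\|z\|_{\sigma'}\le\theta\Delta+\rho\Delta+\sigma_0\sqrt\Delta\le3\theta\Delta=\frac{\Delta}{2d}.$$
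By (2), some $l$ has $|\langle e_l,z\rangle|\ge\Delta/d$. Replacing $b_l$ by $2dz/\Delta$ shows that the maximal determinant at least doubles. It starts at $(2\kappa/\rho+\sigma_0)^{-d}$ or more and never exceeds $\sigma_0^{-d}$. The algorithm thus stops within $M$ rounds, and its output is $\epsilon$-suboptimal by Lemma 3. The total failure probability is at most $M(2e^{-M}+M^{-2})\le1/3$.

*Number of queries.* There are four contributions.

- Initialization costs $2n$.
- One evaluation of (3) queries the inactive components, those in $A\setminus A_0$, the escaped ones and the sample. This is at most $6n/M^3$ queries. There are at most $M^3$ evaluations, which cost $6n$ in total.
- Each slab needs $\mathcal O(\ln(\kappa n/\sigma_0))\le M$ queries, so Step 5 costs at most $M^2m'\le n$ in total.
- A component is refreshed only while $\sigma_i\ge\sigma_0$. Since $12d\le1/\rho$, it is refreshed at most $3+\ln(\kappa/\sqrt\epsilon)/\ln(1/\rho)$ times.

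Adding these, with $\ln(1/\rho)=\frac13\ln(n/M^{42})$, proves the theorem. □

For small $\kappa$ it is enough to run Prox-SVRG [Xiao and Zhang, 2014] with a short inner loop and the weighted averaging of Lacoste-Julien *et al.* [2012].

**Proposition 1.** *Under Assumptions 1 and 2, for any integer $m\ge\kappa$ and any $x_0\in\mathrm{dom}\,h$, a total of $n+m$ queries yields $\bar x$ with*
$$\mathbb E[F(\bar x)-F(x^\star)]\le\frac{756\kappa}{m}\,[F(x_0)-F(x^\star)].$$

*Proof.* Store all derivatives at $x_0$. Take $m$ Prox-SVRG steps with sizes $\eta_k=2/(k+k_0)$, where $k_0=18\kappa$. Write $G_k=\mathbb E[F(x_k)-F(x^\star)]$ and $Q_k=\mathbb E\|x_k-x^\star\|^2$. The estimator has expected variance at most $4\kappa(G_k+G_0)$ [Xiao and Zhang, 2014]. Since $\eta_k\le1/(2\kappa)$, smoothness, Young's inequality and the three-point inequality for the proximal step give
$$G_{k+1}+\frac{1+\eta_k}{2\eta_k}Q_{k+1}\le\frac{Q_k}{2\eta_k}+4\kappa\eta_k(G_k+G_0).$$

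Multiply by $w_k=k+k_0+1$ and sum over $0\le k<m$. The $Q_k$ terms telescope. Using $Q_0\le2G_0$ and $4\kappa\eta_kw_k\le9\kappa\le w_{k-1}/2$, we obtain
$$\frac12\sum_{k<m}w_kG_{k+1}\le(171\kappa^2+18\kappa m)G_0 .$$
Let $\bar x$ be the average of the $x_{k+1}$ with weights $w_k$. The claim follows from convexity and $\sum_kw_k\ge m^2/2$. □

## 5 A Matching Lower Bound

We construct nested intervals around $x^\star$ on the real line. Each interval is located by a sum of rare random bits, one per component. A component's bit stays hidden unless that component is queried inside the preceding interval or on both sides of it. The need to compare on both sides is reminiscent of the selection lower bound of Cunto and Munro [1989].

### 5.1 The Hard Instance

In this section $n$ exceeds an absolute constant, and $C$ denotes absolute constants. Set
$$\Gamma=\ln n,\quad\lambda=\frac18\min\Big\{\kappa,\frac{n^{1/3}}{\Gamma^3}\Big\},\quad B=\lceil\lambda\Gamma^{11}\rceil,\quad P=\Big\lfloor\frac{\sqrt{n/B}}{\Gamma^2}\Big\rfloor,\quad\beta=\frac{2\lambda P}{3n}.$$
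Substitution gives
$$\beta B\le\frac1\Gamma,\qquad\frac{\Gamma^3\sqrt n}{P}\le B-1,\qquad\beta^2\ge\frac{\min\{\kappa,n^{1/3}\}}{n\Gamma^{19}}.\tag6$$
The first inequality makes the construction nest. It is where the threshold $n^{1/3}$ enters.

**Blocks.** Let $S(t)$ equal $0$ for $t\le-\frac14$, $(t+\frac14)^2$ for $|t|\le\frac14$, and $t$ for $t\ge\frac14$. Note that $S(t)=t+S(-t)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and $0$ outside $(-3,3)$.

A *block* consists of the following independent variables for $1\le i\le n$: masks $U_i,V_i$ uniform on $[-\Gamma^2,\Gamma^2]$, and Bernoulli$(1/B)$ bits $\zeta_{i,g}$ for the half-integers $g=-B-\frac12,\dots,B+\frac12$. It defines
$$\phi_i(t)=BU_i+V_it+\sum_g\Big(\zeta_{i,g}-\frac1B\Big)S(t-g),\qquad\psi_i(t)=\lambda\chi(t/B)\phi_i(t).$$
Each $\psi_i$ is affine on the *plateaus* $[j-\frac14,j+\frac14]$, for integers $|j|\le B$.

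Call a block *typical* if $\sum_g\zeta_{i,g}\le\Gamma$ for all $i$, and $|\sum_i\phi_i'(j)|\le\Gamma^3\sqrt n$ for all $|j|\le B$. The first condition fails with probability at most $n(4e/\Gamma)^\Gamma$. By Bernstein's inequality, the second fails with probability at most $2(2B+1)e^{-\Gamma^2/3}$. A block is thus typical with probability at least $1/2$.

For a typical block and $|t|\le3B$, we have $|\phi_i|\le CB\Gamma^2$, $|\phi_i'|\le2\Gamma^2$, and $-2/B\le\phi_i''\le2$ almost everywhere. Since $\lambda\Gamma^2/B\le\Gamma^{-9}$, it follows that
$$|\psi_i'|\le B,\qquad-\tfrac14\le\psi_i''\le2\lambda+\tfrac14\quad\text{a.e.}\tag7$$

**Nesting.** Fix an integer $T\ge1$. Give each word $v$ over $\{-B,\dots,B\}$ of length $|v|\le T$ an independent block, conditioned to be typical. Put $r_s=\beta^s$. Starting from $o_\emptyset=J_\emptyset=0$, define
$$D_{vj}=-\frac2{3n}\sum_i\psi_{v,i}'(j),\qquad J_{vj}=\Big\lfloor\frac{D_{vj}}\beta\Big\rfloor,\qquad o_{vj}=o_v+r_{|v|}\big(j+D_{vj}-\beta J_{vj}\big).$$
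By (6), $|D_{vj}|\le\beta(B-1)$ and $|J_{vj}|\le B$. The instance is
$$a_i=1,\qquad h(x)=\frac{x^2}2,\qquad\ell_i(x)=\frac{x^2}4+\sum_{|v|\le T}r_{|v|}^2\,\psi_{v,i}\Big(\frac{x-o_v}{r_{|v|}}\Big).$$

Define a path by $v_0=\emptyset$ and $v_{s+1}=v_sJ_{v_s}$. Put
$$c_s=o_{v_s}+r_sJ_{v_s},\qquad I_s=\big(c_s-\tfrac34r_s,\;c_s+\tfrac34r_s\big),\qquad I_{-1}=\mathbb R .$$

**Lemma 5.** *The instance satisfies Assumptions 1 and 2. The intervals $I_s$ are nested, and the terms of $v_s$ are supported in $I_{s-1}$. Every $x\notin I_T$ has $F(x)-F(x^\star)>\beta^{2T}/6$.*

*Proof.* Since $(3B+1)\beta\le1/8$, the terms of $vj$ are supported inside the rescaled plateau $j$ of $v$. For the same reason, $I_{s+1}$ lies inside the plateau of $v_s$ centred at $c_s$. This proves the nesting claims. At almost every point, at most one word therefore contributes to $\ell_i''$. By (7), $0\le\ell_i''\le\frac34+2\lambda\le\kappa$.

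The point $0$ lies on a plateau of $\emptyset$, so $|F'(0)|\le\frac32\beta B+\sum_{s\ge1}\beta^sB\le1$. Hence $F(0)-F(x^\star)\le1/2$.

The definitions give $c_0=0$ and $c_{s+1}=c_s+r_sD_{v_{s+1}}$. For $|x-c_T|\le r_T/4$, only the words of the path contribute, each on a plateau. There,
$$F'(x)=\frac32\Big(x-\sum_{s=0}^Tr_sD_{v_{s+1}}\Big)=\frac32(x-c_{T+1}).$$
Since $|c_{T+1}-c_T|\le r_T/8$, we conclude that $x^\star=c_{T+1}$. A point outside $I_T$ is at distance at least $5r_T/8$ from $x^\star$, and strong convexity gives the last claim. □

### 5.2 Complexity Analysis

During a run, call component $i$ *settled at level $s$* if it has been queried at a point of $I_s$, or at least twice in $I_{s-1}$. Call level $s$ *open* while at least $4n/\Gamma$ components are not settled at it.

**Lemma 6.** *Fix $0\le s<T$ and an algorithm making strong queries. An observer knows $I_{s-1}$ and $I_s$, watches the run, and at a time of its choice may name one point. The probability that it names a point of $I_{s+1}$ while level $s$ is open is at most $1/\Gamma$.*

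*Proof.* The word $w=v_s$, the index $j=J_w$ and the intervals $I_{s-1},I_s$ depend only on the blocks of the proper prefixes of $w$. Condition on those blocks, then on all other blocks except that of $w$, and on all random choices of the algorithm and observer.

We bound the probability of success together with typicality, under the unconditioned law of the block of $w$. Conditioning on typicality at most doubles this bound.

An unsettled component has at most one query in $I_{s-1}$, and none in $I_s$. It has therefore avoided at least one of the open sets
$$O_+=I_{s-1}\cap\big(c_s-\tfrac34r_s,\infty\big),\qquad O_-=I_{s-1}\cap\big(-\infty,c_s+\tfrac34r_s\big).$$
While level $s$ is open, one of these sets has been avoided by at least $2n/\Gamma$ components.

**Case 1: the set $O_+$.** Let $\zeta_i=\zeta_{i,j-1/2}$ and $Z=\sum_i\zeta_i$, and condition on the rest of the block. The instance depends on these bits in two ways.

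First, $\zeta_i$ multiplies one term of $\ell_i$. This term and its derivative vanish outside $O_+$. Second, for $j'\ge j$, the number $D_{wj'}/\beta$ is a constant minus $Z/P$. The origins $o_{wj'}$ involve only its fractional part. All origins therefore depend on the bits only through $Z\bmod P$.

Given $Z\bmod P$, we can thus simulate the run, reading $\zeta_i$ only when component $i$ is queried in $O_+$. For a strong query, look for a solution of $y+\gamma\ell_i'(y)=t$ outside $O_+$. If one exists, it is the answer. Otherwise the query is made in $O_+$, and we read $\zeta_i$. A point of $I_{s+1}$ leaves at most two possibilities for $J_{wj}$, and hence at most two for $Z$ with the given residue.

Run this simulation with each of the $P$ possible residues in place of the true one. Each run is a decision tree on independent bits, and it proposes at most two values of $Z$. At a leaf with $q\ge n/\Gamma$ unread bits, their sum is Binomial$(q,1/B)$, whose largest point probability is at most $C\sqrt{B/q}$. This case therefore contributes at most
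$$CP\sqrt{B\Gamma/n}\le C\Gamma^{-3/2}.$$

**Case 2: the set $O_-$.** Let $g=j+\frac12$ and $\zeta_i=\zeta_{i,g}$. Put $U_i'=U_i-\zeta_ig/B$ and $V_i'=V_i+\zeta_i$. Then
$$BU_i+V_it+\zeta_iS(t-g)=BU_i'+V_i't+\zeta_iS(g-t).$$
Condition on all $U_i',V_i'$ and on the other bits. The $\zeta_i$ remain independent. Whenever $|U_i'|,|V_i'|\le\Gamma^2-2$, the bit $\zeta_i$ remains Bernoulli$(1/B)$.

Each component fails this condition with probability at most $8/\Gamma^2$. By Hoeffding's inequality, at most $n/\Gamma$ components fail it, except with probability $e^{-n/\Gamma^2}$. Reveal their bits.

Now $\zeta_i$ acts directly only in $O_-$, and $D_{wj'}/\beta$ is a constant plus $Z/P$ for $j'\le j$. At least $n/\Gamma$ Bernoulli$(1/B)$ bits remain unread, so the argument of Case 1 applies.

The two cases total at most $C\Gamma^{-3/2}+2e^{-n/\Gamma^2}\le1/\Gamma$. □

**Theorem 2.** *There is an absolute constant $n_0$ such that, for all $n\ge n_0$, $d\ge1$, $\kappa\ge1$ and $0<\epsilon\le1/6$,*
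$$\mathcal K(n,d,\kappa,\epsilon)\ge\Big(1-\frac8{\ln n}\Big)\,n\left\lfloor\frac{\ln\big(1/(6\epsilon)\big)}{\ln\big(n\ln^{19}n/\min\{\kappa,n^{1/3}\}\big)}\right\rfloor .$$
*The bound also holds for algorithms that make strong queries.*

*Proof.* Unused coordinates can be added to the instance, so we may take $d=1$. Let $T$ be the integer part in the statement, and assume $T\ge1$. By (6), $\epsilon\le\beta^{2T}/6$. By Lemma 5, a successful output lies in $I_T$. Let $\mathcal S$ be the event of success for an algorithm with budget $K$, so that $\Pr(\mathcal S)\ge2/3$.

For $0\le s<T$, call a query *early for level $s$* if it first settles its component at level $s$ and leaves that level open. Call such a query *lucky* if it is made in $I_{s+1}$. Apply Lemma 6 to the first, second, ..., $n$th early query in turn. The expected number of lucky queries is then at most $n/\Gamma$ per level.

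An early query for level $s$ that is not lucky cannot first settle its component at a level $s'>s$. Indeed, it is not in $I_{s'}$, so it would have to be that component's second query in $I_{s'-1}\subseteq I_s$. The component would then have been settled at level $s$ already. Hence the early queries that are not lucky are distinct across levels.

A level that is no longer open has at least $n(1-5/\Gamma)$ early queries. Let $N_{\rm open}$ count the levels still open at the end, and let $N_{\rm lucky}$ count the lucky queries over all levels. Then
$$K\ge n(1-5/\Gamma)T-nN_{\rm open}-N_{\rm lucky}.$$

Lemma 6, applied to the output at each level, gives $\mathbb E[N_{\rm open}\mathbf 1_{\mathcal S}]\le T/\Gamma$. We also have $\mathbb E N_{\rm lucky}\le nT/\Gamma$. Taking expectations conditional on $\mathcal S$ yields $K\ge nT(1-8/\Gamma)$. □

**Theorem 3.** *Let $n\to\infty$, with $d\ge1$, $\kappa\ge1$ and $\epsilon$ depending on $n$. If $d\ln(1/\epsilon)=n^{o(1)}$ and $\ln(n\kappa)=o(\ln(1/\epsilon))$, then*
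$$\mathcal K(n,d,\kappa,\epsilon)=(1+o(1))\cdot\begin{cases}\dfrac{n\ln(1/\epsilon)}{\ln(n/\kappa)},&\kappa\le n^{1/3},\\[3mm]\dfrac32\cdot\dfrac{n\ln(1/\epsilon)}{\ln n},&\kappa\ge n^{1/3}.\end{cases}$$
*The same formula holds if strong queries are allowed.*

*Proof.* The integer part in Theorem 2 tends to infinity, which gives the lower bound.

For $\kappa\ge n^{1/3}$, apply Theorem 1. The hypotheses give $M=n^{o(1)}$ and $\ln\kappa=o(\ln(1/\epsilon))$, and they make the term $12n$ negligible.

For $\kappa\le n^{1/3}$, iterate Proposition 1 with $m=\lceil n/\ln n\rceil$. After $\lceil\ln(2/\epsilon)/\ln(m/(756\kappa))\rceil$ stages, the expected gap is at most $\epsilon/4$. Each stage costs $(1+o(1))n$ queries, and Markov's inequality finishes the proof. □

## 6 Conclusions

For low-dimensional linear models at high accuracy, we determined how far the constant per-pass factor of Liu *et al.* [2019] can be improved. In the regime of Theorem 3, the optimal factor is $n^{o(1)}\min\{\kappa/n,n^{-2/3}\}$, and function values and proximal queries do not change its exponent. Below $\kappa=n^{1/3}$, a dimension-free method is already optimal in dimension one. Above that threshold, the condition number drops out of the leading term, and each factor $n$ of accuracy costs asymptotically one and a half passes.

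The results are asymptotic and concern queries only. We have not determined the exponent when $d$ is a fixed power of $n$, nor whether the factor $n^{-2/3+o(1)}$ can be attained with the per-query arithmetic cost of SAGA.
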